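# A SHORT PROOF OF THE CHARACTERIZATION OF GIBBS-TYPE NORMALIZED RANDOM MEASURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lijoi, Prünster and Walker (2008) considered normalized random measures with independent increments and a non-atomic prior guess. Their main theorem says that such a measure is a Gibbs-type prior with parameter $\sigma\in(0,1)$ exactly when it is a normalized generalized gamma process, the stable case included. We give a short, self-contained proof. One linear combination of three partition probabilities for eight observations is the integral of a square. The Gibbs form makes it vanish, and this determines the intensity of the jumps. A second square, involving two observations, gives homogeneity. The proof does not use the Gnedin–Pitman classification, Poisson–Kingman models or stable densities, and it does not assume that the intensity has a density.

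*Key words and phrases:* Bayesian nonparametrics, completely random measure, exchangeable partition probability function, generalized gamma process, Gibbs-type prior.

## 1. Introduction

Two well-studied extensions of the Dirichlet process (Ferguson (1973)) retain different features of it. Normalized random measures with independent increments (NRMIs), introduced by Regazzini, Lijoi and Prünster (2003), retain its construction as a completely random measure divided by its total mass. Gibbs-type priors, built on the partitions of Gnedin and Pitman (2005) and surveyed by De Blasi et al. (2015), retain a simple prediction rule. If the first $n$ observations take $k$ distinct values $X_1^*,\dots,X_k^*$ with multiplicities $n_1,\dots,n_k$, this rule is

$$\mathbb P[X_{n+1}\in A\mid X_1,\dots,X_n]=\frac{V_{n+1,k+1}}{V_{n,k}}\,P_0(A)+\frac{V_{n+1,k}}{V_{n,k}}\sum_{j=1}^k(n_j-\sigma)\,\delta_{X_j^*}(A),\tag{1.1}$$

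where $P_0$ is the non-atomic law of $X_1$ and the $V_{n,k}$ are constants. According to Proposition 2 of Lijoi, Prünster and Walker (2008), for $\sigma\in(0,1)$ the two classes intersect precisely in the generalized gamma NRMIs.

The difficulty lies in the "only if" part. Each partition probability of a NRMI is an integral over an auxiliary variable. The Gibbs property is a set of relations among these integrals, whereas identifying the NRMI calls for a relation among the integrands.

We know of two earlier proofs. Lijoi, Prünster and Walker (2008) obtain homogeneity from the Gnedin–Pitman theorem, which represents Gibbs partitions by stable Poisson–Kingman models. They then assume that the integrands themselves have the Gibbs form and solve the resulting recursion and differential equations. They remove the assumption by averaging over partitions, a step in which the passage from equal integrals to equal integrands is only briefly argued. Cerquetti (2008) treats homogeneous NRMIs with a regular Lévy density. She combines the Gnedin–Pitman theorem with a characterization of exponentially tilted Poisson–Kingman models stated in Pitman (2003, Section 4.2), and she also discusses $\sigma\le0$. Both proofs therefore rest on the classification of all Gibbs partitions.

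Here we pass from integrals to integrands directly. The integrands are products over blocks, so placing two partitions side by side multiplies the corresponding products. The desired relation compares the block sizes $(3,1)$ and $(2,2)$. Its *square* therefore involves only

$$(3,3,1,1),\qquad(3,2,2,1),\qquad(2,2,2,2).$$

All three have $n=8$ and $k=4$, so they share one Gibbs weight, and the square integrates to zero. Homogeneity follows in the same way. The only outside results needed are the basic formulas for Poisson processes and the uniqueness theorem for Laplace transforms.

The pointwise relation that we reach, and the idea of solving it as a differential equation, are in Lijoi, Prünster and Walker (2008, (3.4)–(3.9)). An equivalent equation describes exponential families with power variance function (Bar-Lev and Enis (1986)). Forcing an identity through the integral of a square is a standard device, used for example in the theory of graph limits (Lovász and Szegedy (2011)). Our contribution is its application here, in (3.5) and (3.7), which we have not seen elsewhere. For a different model, the allelic partitions of $\Lambda$-coalescents, Albuquerque, Macêdo and Ospina (2026) show by other methods that a sample of size six decides the Gibbs property.

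Section 2 contains the definitions. Section 3 proves the characterization and draws a consequence. The Appendix derives the standard sampling formula from which the proof starts.

## 2. Gibbs-Type Priors and Normalized Random Measures

Let $\mathbb X$ be a complete separable metric space with Borel $\sigma$-field $\mathscr X$. Let $\tilde P$ be an almost surely discrete random probability measure on $\mathbb X$ and, given $\tilde P$, let $X_1,X_2,\dots$ be independent with law $\tilde P$. As in Lijoi, Prünster and Walker (2008), the prior guess $P_0=\mathbb E[\tilde P]$ is assumed non-atomic throughout.

Let $\pi$ be a partition of $\{1,\dots,n\}$ whose blocks, listed by least element, have sizes $n_1,\dots,n_k$. Write $E_\pi$ for the event that, for $i,l\le n$, one has $X_i=X_l$ exactly when $i$ and $l$ share a block. On $E_\pi$, let $X_j^*$ be the value taken on the $j$th block. The *exchangeable partition probability function* (EPPF) is $\Pi(n_1,\dots,n_k)=\mathbb P[E_\pi]$.

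### 2.1. Gibbs-type priors

Put $(c)_m=\Gamma(c+m)/\Gamma(c)$.

**Definition 1.** Let $\sigma\in(0,1)$. We say that $\tilde P$ *induces a Gibbs partition* with parameter $\sigma$ if there are constants $V_{n,k}\ge0$ such that, for all block sizes,

$$\Pi(n_1,\dots,n_k)=V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}.\tag{2.1}$$

It is a *Gibbs-type prior* if, in addition, the distinct values are independent draws from $P_0$ given the partition. That is, for all $\pi$ and all $A_1,\dots,A_k\in\mathscr X$,

$$\mathbb P[E_\pi,\ X_1^*\in A_1,\dots,X_k^*\in A_k]=\Pi(n_1,\dots,n_k)\prod_{j=1}^kP_0(A_j).\tag{2.2}$$

Together, (2.1) and (2.2) restate (1.1): they give the joint law obtained by multiplying the successive predictive probabilities. Lijoi, Prünster and Walker (2008) display only (2.1) in their definition, but they take a Gibbs-type prior to obey (1.1) and to be determined by its EPPF and $P_0$. Proposition 2 below covers both notions.

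### 2.2. NRMIs

Write $\mathbb R^+=(0,\infty)$. Let $\nu$ be a measure on $\mathbb R^+\times\mathbb X$ and call its marginal $\rho(\mathrm dv)=\nu(\mathrm dv\times\mathbb X)$ the *jump intensity*. Suppose that

$$\rho(\mathbb R^+)=\infty,\qquad\psi(u):=\int_{\mathbb R^+}(1-\mathrm e^{-uv})\,\rho(\mathrm dv)<\infty\quad\text{for all }u>0.\tag{2.3}$$

Let $(J_i,Y_i)_{i\ge1}$ be the points of a Poisson process with intensity $\nu$. The total mass $T=\sum_iJ_i$ satisfies $\mathbb E[\mathrm e^{-uT}]=\mathrm e^{-\psi(u)}$, and $0<T<\infty$ almost surely by (2.3).

**Definition 2.** The *NRMI* with intensity $\nu$ is $\tilde P=T^{-1}\sum_iJ_i\,\delta_{Y_i}$. It is *homogeneous* if $\nu(\mathrm dv,\mathrm dx)=\rho(\mathrm dv)P_0(\mathrm dx)$. It is a *generalized gamma NRMI* with index $\sigma\in(0,1)$ if it is homogeneous and

$$\rho(\mathrm dv)=\frac{\theta}{\Gamma(1-\sigma)}\,v^{-1-\sigma}\mathrm e^{-\tau v}\,\mathrm dv\qquad\text{for some }\theta>0,\ \tau\ge0.\tag{2.4}$$

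The intensities (2.4) are studied in Brix (1999), and $\tau=0$ gives the normalized stable process of Kingman (1975). For a NRMI, the assumption that $P_0$ is non-atomic says that $\nu(\mathbb R^+\times\{x\})=0$ for every $x$.

For integers $m\ge1$, $u>0$ and $A\in\mathscr X$, set

$$\kappa_m(u;A)=\int_{\mathbb R^+\times A}v^m\mathrm e^{-uv}\,\nu(\mathrm dv,\mathrm dx),\qquad\kappa_m(u)=\kappa_m(u;\mathbb X).$$

For $u$ bounded away from zero, $v^m\mathrm e^{-uv}$ is at most a constant times $1-\mathrm e^{-v}$. By (2.3) and dominated convergence, these functions are therefore finite and smooth in $u$, with

$$\kappa_m>0,\qquad\kappa_m'=-\kappa_{m+1}.\tag{2.5}$$

The function $\kappa_1(\,\cdot\,;A)$ is the Laplace transform of $v\,\nu(\mathrm dv\times A)$. A measure whose Laplace transform is finite on $\mathbb R^+$ is determined by that transform (Feller (1971, Section XIII.1)). Hence $\kappa_1(\,\cdot\,;A)$ determines $\nu(\mathrm dv\times A)$.

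## 3. Characterization of Gibbs-Type NRMIs

We start from the standard expression for the law of a sample from an arbitrary NRMI. See James, Lijoi and Prünster (2009), and Pitman (2003, Corollary 6) for the EPPF. Its short derivation is in the Appendix.

**Proposition 1.** *For a NRMI with non-atomic prior guess,*

$$\mathbb P[E_\pi,\ X_1^*\in A_1,\dots,X_k^*\in A_k]=\frac1{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-\psi(u)}\prod_{j=1}^k\kappa_{n_j}(u;A_j)\,\mathrm du.\tag{3.1}$$

*In particular, taking every $A_j=\mathbb X$ gives $\Pi(n_1,\dots,n_k)$.*

The easy direction of the characterization follows at once. If $\rho$ is given by (2.4), a gamma integral yields

$$\kappa_m(u)=\theta\,(1-\sigma)_{m-1}\,(\tau+u)^{\sigma-m}.\tag{3.2}$$

Then (3.1) gives (2.1), with

$$V_{n,k}=\frac{\theta^k}{\Gamma(n)}\int_0^\infty u^{n-1}\mathrm e^{-\psi(u)}(\tau+u)^{k\sigma-n}\,\mathrm du.\tag{3.3}$$

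If the NRMI is also homogeneous, then $\kappa_m(u;A)=P_0(A)\kappa_m(u)$, and (3.1) gives (2.2).

Part (b) of the next statement is the theorem of Lijoi, Prünster and Walker (2008).

**Proposition 2.** *Let $\tilde P$ be a NRMI, homogeneous or not, with non-atomic prior guess, and let $\sigma\in(0,1)$.*

(a) *$\tilde P$ induces a Gibbs partition with parameter $\sigma$ if and only if its jump intensity has the form (2.4).*

(b) *$\tilde P$ is a Gibbs-type prior with parameter $\sigma$ if and only if it is a generalized gamma NRMI with index $\sigma$.*

**Proof.** Only necessity remains.

(a) Put $r=(2-\sigma)/(1-\sigma)>1$. In (2.1), blocks of sizes $1$, $2$ and $3$ carry the factors $1$, $1-\sigma$ and $r(1-\sigma)^2$. So, with $c=V_{8,4}(1-\sigma)^4$,

$$\Pi(3,3,1,1)=r^2c,\qquad\Pi(3,2,2,1)=rc,\qquad\Pi(2,2,2,2)=c.\tag{3.4}$$

Expanding the square and applying (3.1) to each of its three terms, we get

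$$\begin{aligned}\frac1{7!}\int_0^\infty u^7\mathrm e^{-\psi(u)}&\big[\kappa_1(u)\kappa_3(u)-r\kappa_2(u)^2\big]^2\,\mathrm du\\&=\Pi(3,3,1,1)-2r\,\Pi(3,2,2,1)+r^2\,\Pi(2,2,2,2)=0.\end{aligned}\tag{3.5}$$

The integrand is continuous and non-negative, so

$$\kappa_1\kappa_3=r\kappa_2^2\quad\text{on }\mathbb R^+.\tag{3.6}$$

By (2.5) and (3.6), the function $h=\kappa_1^{1-r}=\kappa_1^{-1/(1-\sigma)}$ satisfies

$$h'=(r-1)\kappa_1^{-r}\kappa_2>0,\qquad h''=(r-1)\kappa_1^{-r-1}\big(r\kappa_2^2-\kappa_1\kappa_3\big)=0.$$

Thus $h$ is affine, strictly increasing and positive on $\mathbb R^+$, which means that $h(u)=b(\tau+u)$ with $b>0$ and $\tau\ge0$. Hence $\kappa_1(u)=\theta(\tau+u)^{\sigma-1}$ with $\theta=b^{\sigma-1}$. This is (3.2) for $m=1$. Since $\kappa_1$ determines $\rho$, (2.4) follows.

(b) By (a), it suffices to prove homogeneity. Fix $A\in\mathscr X$ and put $p=P_0(A)$. Using (3.1) and then (2.2), both with $n=k=2$, we get

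$$\begin{aligned}\int_0^\infty u\,&\mathrm e^{-\psi(u)}\big[\kappa_1(u;A)-p\,\kappa_1(u)\big]^2\,\mathrm du\\&=\mathbb P[X_1\ne X_2,\ X_1\in A,\ X_2\in A]-2p\,\mathbb P[X_1\ne X_2,\ X_1\in A]+p^2\,\mathbb P[X_1\ne X_2]\\&=\Pi(1,1)\,(p^2-2p^2+p^2)=0.\end{aligned}\tag{3.7}$$

So $\kappa_1(u;A)=P_0(A)\kappa_1(u)$ for all $u>0$. Uniqueness of Laplace transforms gives $\nu(\mathrm dv\times A)=P_0(A)\rho(\mathrm dv)$. Since $A$ is arbitrary and $\rho$ is $\sigma$-finite, $\nu$ is the product of $\rho$ and $P_0$. $\square$

**Remark.** Condition (2.1) alone does not imply homogeneity, so the two parts have to be distinguished. Take $\mathbb X=[0,2]$ and $\rho$ as in (2.4). Place the jumps of size at most $1$ uniformly on $[0,1]$, and the larger jumps uniformly on $(1,2]$. The resulting NRMI induces a Gibbs partition by (a). It is not homogeneous, so by (b) it violates (2.2), and its law is not that of any generalized gamma NRMI. For homogeneous NRMIs, (2.2) is automatic and part (a) is the whole theorem.

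The proof uses (2.1) only through (3.4). As a consequence, the generalized gamma jump intensities can be recognized by a single equation in which $\sigma$ does not appear.

**Corollary.** *Every NRMI with non-atomic prior guess satisfies*

$$\Pi(3,2,2,1)^2\le\Pi(3,3,1,1)\,\Pi(2,2,2,2).\tag{3.8}$$

*Equality holds if and only if $\rho$ has the form (2.4), either with $\sigma\in(0,1)$ and $\tau\ge0$, or with $\sigma=0$ and $\tau>0$.*

**Proof.** By (3.1), the inequality (3.8) is the Cauchy–Schwarz inequality for $\kappa_1\kappa_3$ and $\kappa_2^2$ with respect to $u^7\mathrm e^{-\psi(u)}\mathrm du$. So equality holds exactly when (3.6) holds for some constant $r$. The listed intensities have this property by (3.2), which is valid for every $\sigma<1$.

Conversely, assume (3.6). By (2.3), $\rho$ is not concentrated at one point, so the Cauchy–Schwarz inequality gives $\kappa_2^2<\kappa_1\kappa_3$. Thus $r>1$, and $r=(2-\sigma)/(1-\sigma)$ for a unique $\sigma<1$. The argument following (3.6) applies unchanged and gives (2.4). If $\sigma\le0$, finiteness of $\psi$ forces $\tau>0$, and then $\rho(\mathbb R^+)=\infty$ forces $\sigma=0$. $\square$

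Any EPPF of the form $V_{n,k}\prod_jW_{n_j}$ gives equality in (3.8), whatever the weights $W_m$. Under (2.1), moreover, the ratio $\Pi(3,2,2,1)/\Pi(2,2,2,2)$ determines $\sigma$. We thus also recover the conclusions of Cerquetti (2008) for $\sigma\le0$. Among the NRMIs considered here, none satisfies (2.1) with $\sigma<0$, and the only homogeneous ones satisfying it with $\sigma=0$ are the normalized gamma, that is Dirichlet, processes.

## 4. Appendix: Proof of Proposition 1

We use the multivariate Mecke equation (Last and Penrose (2017, Theorem 4.4)). It states that, if $N=\sum_i\delta_{Z_i}$ is a Poisson process with $\sigma$-finite intensity $\nu$ and $f\ge0$ is measurable, then

$$\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}f(Z_{i_1},\dots,Z_{i_k},N)=\int\mathbb E\,f\Big(z_1,\dots,z_k,N+\sum_{j=1}^k\delta_{z_j}\Big)\,\nu(\mathrm dz_1)\cdots\nu(\mathrm dz_k).$$

Our $\nu$ is $\sigma$-finite, because (2.3) gives $\rho([\varepsilon,\infty))<\infty$ for every $\varepsilon>0$.

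With $k=2$, the equation shows that the expected number of pairs $i\ne l$ with $Y_i=Y_l$ is $\int\nu(\mathbb R^+\times\{x\})\,\nu(\mathrm dv,\mathrm dx)=0$. So the locations $Y_i$ are almost surely distinct. Given the Poisson process, the event in (3.1) therefore has probability

$$T^{-n}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j=1}^kJ_{i_j}^{n_j}\,\mathbb I_{A_j}(Y_{i_j}).$$

Substitute $T^{-n}=\Gamma(n)^{-1}\int_0^\infty u^{n-1}\mathrm e^{-uT}\mathrm du$ and take expectations, using Tonelli's theorem. Adding points $(v_1,x_1),\dots,(v_k,x_k)$ to the process increases $T$ by $v_1+\dots+v_k$, so the Mecke equation gives

$$\mathbb E\Big[\mathrm e^{-uT}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j=1}^kJ_{i_j}^{n_j}\,\mathbb I_{A_j}(Y_{i_j})\Big]=\mathbb E[\mathrm e^{-uT}]\prod_{j=1}^k\int_{\mathbb R^+\times A_j}v^{n_j}\mathrm e^{-uv}\,\nu(\mathrm dv,\mathrm dx).$$

The right-hand side equals $\mathrm e^{-\psi(u)}\prod_j\kappa_{n_j}(u;A_j)$, and (3.1) follows. $\square$

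## References

Albuquerque, R. R., Macêdo, A. M. S. and Ospina, R. (2026). Allelic partitions of $\Lambda$-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.

Bar-Lev, S. K. and Enis, P. (1986). Reproducibility and natural exponential families with power variance functions. *Ann. Statist.* **14**, 1507-1522.

Brix, A. (1999). Generalized gamma measures and shot-noise Cox processes. *Adv. Appl. Probab.* **31**, 929-953.

Cerquetti, A. (2008). On a Gibbs characterization of normalized generalized Gamma processes. *Statist. Probab. Lett.* **78**, 3123-3128. arXiv:0707.3408.

De Blasi, P., Favaro, S., Lijoi, A., Mena, R. H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.* **37**, 212-229.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, New York.

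Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209-230.

Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI* **325**, 83-102.

James, L. F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* **36**, 76-97.

Kingman, J. F. C. (1975). Random discrete distributions. *J. Roy. Statist. Soc. Ser. B* **37**, 1-22.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Lijoi, A., Prünster, I. and Walker, S. G. (2008). Investigating nonparametric priors with Gibbs structure. *Statist. Sinica* **18**, 1653-1668.

Lovász, L. and Szegedy, B. (2011). Finitely forcible graphons. *J. Combin. Theory Ser. B* **101**, 269-301.

Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed* (Edited by D. R. Goldstein), 1-34. IMS Lecture Notes Monograph Series **40**. arXiv:math/0210396.

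Regazzini, E., Lijoi, A. and Prünster, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31**, 560-585.
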